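# Exponentially Bad Local Minima in Circuit Minimization for Linear Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local improvement shrinks a Boolean circuit by repeatedly replacing a few of its gates. It is known to miss the optimum on small examples. The natural remedies are to replace more gates at a time, to use don't cares, and to let the circuit grow for a while.

We prove that, in the worst case, these remedies fail until they cost almost as much as writing down an optimal circuit. There is a constant $c>0$ such that, for every large even $n$, some linear map with $n$ inputs, $n$ outputs and circuit size $O(n)$ has the following property. For every $s$ between $n^{12}$ and $2^{cn}$, the map has a circuit of size $\Theta(s)$ that cannot be shortened at all by function-preserving steps that change at most $cn/\log s$ gates each and never exceed the initial size by more than $cn/\log s$. The steps may use arbitrary binary gates. For polynomial $s$, this bound is optimal up to a logarithmic factor. The construction is probabilistic.

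## 1 Local Improvement of Circuits

### 1.1 Steps and Traps

We consider circuits over the full binary basis. A *node* is an input or a gate. We write $|C|$ for the number of gates of a circuit $C$, and $\operatorname{size}(f)$ for the least size of a circuit computing $f$. Logarithms are binary.

Kulikov, Pechenev, and Slezkin [11] shrink a large circuit by passing its small subcircuits to SAT-based exact synthesis [9]. This led them to circuits for counting modulo 3 that are now known to be optimal [2]. They also report a failure: their program does not improve a 31-gate circuit for the threshold-2 function of 12 variables, although 29 gates suffice. They ask for an extension of the program that finds the smaller circuit.

How far can such extensions go? The following definition allows large subcircuits, all don't cares, and steps that do not decrease the size. It puts no limit on the time spent finding or verifying a step.

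Let $D$ and $D'$ compute the same function. Passing from $D$ to $D'$ is a *$w$-step* if it is of at least one of two kinds.

- **Replacement.** All but at most $w$ of the functions computed by the gates of $D$ are also computed, up to negation, by nodes of $D'$. Any number of wires may change.
- **Edit.** One obtains $D'$ by adding, deleting, or redefining at most $w$ gates and reassigning at most $w$ outputs. Any number of internal functions may change.

Resynthesizing a subcircuit of at most $w$ gates, as in [11], is a replacement.

A *$w$-walk* from $C$ is a sequence of $w$-steps, of any length, that starts at $C$ and never exceeds size $|C|+w$. We call $C$ a *$w$-trap* if no $w$-walk from $C$ reaches a circuit smaller than $C$.

**Proposition 1.** *If $w\ge\max\{1,\operatorname{size}(f)\}$, then every $w$-trap for $f$ is an optimal circuit.*

*Proof.* Build an optimal circuit next to the given one, gate by gate. Move the outputs to it one at a time. Then delete the old gates in reverse order. ∎

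### 1.2 New Results

We show that, in general, there is no much cheaper way out than this rebuilding.

Call $v\in\mathbb F_2^n$ *$\delta$-extreme* if its weight is at most $\delta n$ or at least $(1-\delta)n$. Call an invertible $n\times n$ matrix $M$ over $\mathbb F_2$ *$\delta$-spread* if, for every nonzero $\delta$-extreme $v$, neither $Mv$ nor $M^\top v$ is $\delta$-extreme.

**Theorem 2.** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $n$. If $M$ is a $\delta$-spread $n\times n$ matrix and $n^{12}\le s\le 2^{cn}$, then the map $x\mapsto Mx$ has a circuit of size between $s$ and $2s$ that is a $\lfloor cn/\log s\rfloor$-trap.*

**Proposition 3.** *The following matrices are $0.01$-spread:*

1. *a $1-o(1)$ fraction of all invertible matrices;*
2. *the matrix of multiplication by $\alpha$ in any fixed basis of $\mathbb F_{2^n}$, for a $1-o(1)$ fraction of all $\alpha$;*
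3. *for every large even $n$, some matrix of circuit size $O(n)$.*

For the maps of size $O(n)$ in the third item, Theorem 2 has two consequences.

- For every constant $w$, there are $w$-traps of size $2^{\Omega(n)}$. So a local minimum can be exponentially larger than the optimum.
- There are $w$-traps of size $\Theta(n^{12})$ with $w=\Omega(n/\log n)$. By Proposition 1, this value of $w$ is optimal up to a factor of $O(\log n)$.

These are worst-case statements about functions with many outputs. We do not prove them for single-output functions, or for the starting circuits used in [11].

The proof has two parts:

1. in Section 2, we show that an XOR circuit with certain expansion properties is a trap, even against nonlinear gates;
2. in Section 3, we construct such circuits for every spread matrix.

### 1.3 Related Work

Local replacement is standard in logic synthesis [12]. Reichl, Slivovsky, and Szeider [14] combine it with exact synthesis that exploits don't cares. Krinkin [10] reports local minima one or two gates above the optimum for and-inverter graphs of three-input functions. Canetti et al. [1] study local function-preserving changes of reversible circuits as a conjectural route to obfuscation. We know of no earlier unconditional result that combines an unbounded gap to the optimum with steps and size increases nearly as large as the optimum.

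Our circuits are chains of accumulators with random interleavers, as in repeat-accumulate codes [4, 13]. The way we use expansion goes back to expander codes [15]. Barriers between good solutions are a familiar obstacle in random optimization problems [7]. The additional difficulty here is that a walk ranges over arbitrary Boolean circuits, so the barrier requires an exact lower bound on the size of every circuit it can reach.

## 2 Expanding Circuits Are Traps

Fix a sufficiently small absolute constant $\varepsilon>0$. In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $\varepsilon$. We write $t\ll T$ if $t/T$ is below a sufficiently small absolute constant.

### 2.1 Triangles and Relations

Let $C$ be a circuit in which every gate is the XOR of two distinct nodes and the outputs are distinct gates. We identify its nodes with the linear forms they compute.

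A gate $g=a+b$ defines the *triangle* $\{g,a,b\}$. Let $\Gamma$ be the bipartite incidence graph of nodes and triangles. For a graph with $e$ edges, $v$ vertices, and $k$ components, its *cycle rank* is $\beta=e-v+k$.

We define two kinds of *boundary*.

- For a set $K$ of triangles, $\partial K$ consists of the nodes that lie in an odd number of them.
- For a set $K$ of nodes, $\partial K$ consists of the triangles that contain an odd number of them, together with the inputs and outputs in $K$.

A *relation* is a set of nodes with sum zero. The triangles form a basis of the space of relations, as one sees by repeatedly eliminating the last gate of a relation. So every relation is $\partial K$ for a unique set $K$ of triangles.

**Definition 4.** Let $T\ge1/\varepsilon$. The circuit $C$ is *$T$-expanding* if:

- **(E1)** every node lies in at most three triangles, and in exactly three unless it is an input or an output;
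- **(E2)** every subgraph of $\Gamma$ with $v\le T$ vertices has cycle rank at most $\varepsilon v$;
- **(E3)** every set $K$ of triangles, or of nodes, with $|\partial K|\le T$ satisfies $|K|\le3|\partial K|$.

For the rest of this section, $C$ is $T$-expanding. By (E2), $\Gamma$ has no cycle shorter than $1/\varepsilon$.

**Lemma 5.**

1. *The nodes are distinct nonzero forms. A relation of size three is a triangle. A relation of size four is the boundary of two triangles with a common node.*
2. *Any $t\le T$ nodes have rank $\Omega(t)$.*

*Proof.* Let $K$ be a nonempty set of triangles with $|\partial K|\le4$. By (E3), $|K|\le12$, so $K$ and its nodes form a forest. A tree with $k$ triangles has at least $k+2$ leaves. Hence $|\partial K|\ge|K|+2$, which gives the first claim.

For the second claim, choose $\Omega(t)$ of the nodes at pairwise distance more than 16. Suppose a nonempty subset of them is a relation $\partial K$. The boundary of each connected component of $K$ is a relation, so each node of $\partial K$ is joined through $K$ to another one. Thus $K$ has four triangles within distance 7 of each node of $\partial K$. This gives $|K|\ge4|\partial K|$, contrary to (E3). ∎

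The next lemma will show that a single wire carrying a new function cannot separate the nodes around a set $X$.

**Lemma 6.** *Let $X$ be a set of nodes without inputs or outputs, with $|X|\ll T$. Let $U,W$ be spaces of linear forms with $U\cap W\subseteq\{0,y\}$, where $y$ is not a node (possibly $y=0$). Suppose that every node outside $X$ that shares a triangle with a node of $X$ lies in $U\cup W$. Then $X\subseteq U\cup W$.*

*Proof.* Suppose that $X'=X\setminus(U\cup W)$ is nonempty. Call a triangle *outer* if it contains exactly one node $v$ of $X'$. It then has the form $\{v,a,b\}$ with $a\in U$ and $b\in W$.

If $v$ lies in two outer triangles $\{v,a,b\}$ and $\{v,a',b'\}$, then $a+a'=b+b'$ is a nonzero element of $U\cap W$. So $a+a'=y$. In particular, no node lies in three outer triangles.

Also, at most one node lies in two. Indeed, a second such node $\bar v$ would give $\bar a+\bar a'=y$. By Lemma 5, the pair $\{\bar a,\bar a'\}$ is $\{a,a'\}$ or $\{b,b'\}$. Both $v$ and $\bar v$ are midpoints of a path of length four joining this pair, so $\bar v=v$.

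Let $H$ be the subgraph induced by $X'$ and the triangles containing at least two nodes of $X'$. By (E1), $H$ has no isolated vertex and at most one leaf. So it contains a cycle and has $N\ge1/\varepsilon$ vertices. By (E2), at most $2\varepsilon N+1$ of them have degree three. Therefore $H$ contains a path of 30 vertices of degree two.

Take an interior triangle $\{v,v',g\}$ of this path, with $v,v'\in X'$ and, say, $g\in W$. Let $\{v,a,b\}$ and $\{v',a',b'\}$ be the outer triangles of $v$ and $v'$. Then
$$0\ne a+a'=b+b'+g\in U\cap W.$$
So $y$ is the sum of two nodes at distance three from this triangle. The case $g\in U$ is symmetric.

Apply this to two triangles at distance 20 along the path. We obtain a relation of size four with two nodes at distance at least 14. This contradicts Lemma 5. ∎

### 2.2 The Cost of Losing Nodes

Let $D$ be any circuit over the full binary basis that computes the same function as $C$. The *representative* of a node of $C$ is the first node of $D$ that computes it up to negation, if there is one. Let

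- $X$ be the set of nodes of $C$ without a representative;
- $Y$ be the set of gates of $D$ that are not representatives.

The set $X$ contains no inputs or outputs, and
$$|D|=|C|-|X|+|Y|.\tag{1}$$

We identify representatives with the corresponding nodes of $C$. A representative gate is *special* if it has a predecessor in $Y$, and *regular* otherwise. A regular gate must be of XOR type, so by Lemma 5 it forms a triangle with its predecessors. Distinct regular gates *realize* distinct triangles in this way, since the gate is the last of the three nodes.

**Lemma 7.** *If $|Y|\ll T$, then there are $O(|Y|)$ special gates.*

*Proof.* The special gates with both predecessors in $Y$ are functions of $|Y|$ bits. Their rank is therefore at most $|Y|$, and by Lemma 5 there are $O(|Y|)$ of them.

Any other special gate is $r=y\circ a$, where $y\in Y$ and $a$ is a representative. If $\circ$ were of AND type, then $r$ would be constant on a hyperplane $a=\mathrm{const}$, which forces $r=a$. So $y=r+a$ up to negation. Two different such expressions for $y$ give a relation of size four, whose nodes are within distance four of each other. Hence each $y$ has $O(1)$ of them. ∎

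The main lemma says that losing nodes of $C$ costs strictly more gates than it saves.

**Lemma 8.** *If $|X|+|Y|\ll T$, then $|Y|\ge1.01|X|$.*

*Proof.* If a gate of $Y$ computes a node of $C$ up to negation, feed its successors from the representative instead. Then repeatedly delete gates of $Y$ without successors. This preserves all representatives, which is all we use about the outputs, and does not increase $|Y|$. Put $t=|X|+|Y|$.

*Step 1: a small subcircuit with independent inputs.*

Start with the set $S$ of triangles meeting $X$. Let $V$ consist of their nodes, the special gates, and all representatives that feed a special gate or a gate of $Y$. Let $\Gamma_S$ be the subgraph on $V\cup S$. By Lemma 7, it has $v_0=O(t)$ vertices.

While some relation inside $V$ is not a sum of triangles of $S$, there is a nonempty set $K$ of triangles, disjoint from $S$, with $\partial K\subseteq V$. Add $K$ to $S$ and its nodes to $V$.

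Every new node lies in at least two triangles of $K$. So $\Gamma_S$ gains $3|K|$ edges and at most $2.5|K|$ vertices. After $k$ triangles have been added in total, (E2) gives
$$k/2-v_0\le\varepsilon(v_0+2.5k),$$
and hence $k\le3v_0$. Inductively, (E2) remains applicable, because (E3) bounds each addition by $3|V|=O(t)$ triangles. The process therefore ends with
$$\dim\operatorname{span}V=|V|-|S|,\qquad \beta(\Gamma_S)=O(\varepsilon t).\tag{2}$$

Call the nodes of $V\setminus X$ *visible*. Let $D_0$ be the subcircuit of $D$ whose gates are the gates of $Y$, the special gates, and the regular gates that realize a triangle of $S$. Its inputs are the remaining visible nodes.

The circuit $D$ has $|C|-|X|$ representative gates, and at most $|C|-|S|$ of them realize a triangle outside $S$. So $D_0$ has at least $|S|-|X|$ representative gates and at most $|V|-|S|$ inputs.

On the other hand, these inputs determine, and hence span, all visible nodes. By Lemma 6 with $U=\operatorname{span}(V\setminus X)$ and $W=0$, they span all of $V$. By (2), the inputs of $D_0$ are linearly independent, and $D_0$ has exactly $|S|-|X|+|Y|$ gates.

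*Step 2: the gates of $Y$ rarely branch.*

Let $\varphi=\sum_{y\in Y}(\operatorname{outdeg}(y)-1)$. We claim that
$$\varphi\le2\bigl(\beta(\Gamma_S)+|Y|-|X|\bigr).\tag{3}$$

Form the incidence graph $G$ of $D_0$. It has a vertex for each node, and for each gate one more vertex joined to that gate and its two predecessors. By Step 1, the number of edges minus the number of vertices of $G$ is
$$2|S|-|V|+|Y|-|X|.$$
For $\Gamma_S$, this difference is $2|S|-|V|$.

Consider a bridge of $G$ incident to some $y\in Y$. Delete it, and call the component containing the operation that computes $y$ the *source side*. Let $U$ be the span of the inputs of $D_0$ on the source side, and $W_0$ the span of its other inputs. Then $U\cap W_0=0$, and all visible nodes on the source side lie in $U$.

Any other visible node is a function of $y$ and the other inputs. Write it as $u+u'$ with $u\in U$ and $u'\in W_0$, and fix the other inputs. This shows that $u$ is a function of $y$. So either $u=0$, or $y$ computes $u$ up to negation.

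If the second case occurs, put $W=W_0+\langle u\rangle$, and note that $u$ is not a node of $C$. Otherwise put $W=W_0$. All visible nodes off the source side now lie in $W$.

Lemma 6 gives $V\subseteq U\cup W$, and no node lies in $U\cap W$. Every triangle of $S$ has two nodes, and hence all three, in the same space. So every component of $\Gamma_S$ lies in one of the two spaces. We conclude that the bridge does not separate two visible nodes of the same component of $\Gamma_S$. The same argument with $W=W_0$ shows that two such nodes lie in the same component of $G$.

Delete all bridges incident to $Y$, and let $p$ be the number of resulting pieces that contain visible nodes. We have shown that $p$ is at most the number of components of $\Gamma_S$.

Now restore the bridges. In each component of $G$, choose one visible node from each such piece and join the chosen nodes by a path of new edges. The resulting graph has cycle rank
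$$2|S|-|V|+|Y|-|X|+p\le\beta(\Gamma_S)+|Y|-|X|.$$

Each of the bridges had visible nodes on both sides: an input of $D_0$ on one side and a special gate on the other. Hence every edge incident to $Y$ now lies on a cycle. In the subgraph formed by the edges on cycles, $\sum_v(\deg v-2)$ is at most twice the cycle rank, and the nodes of $Y$ contribute $\varphi$ to this sum. This proves (3).

*Step 3: without branching, $Y$ is large.*

Consider the graph on $Y$ and the special gates whose edges are the wires leaving $Y$. Call a component a *formula* if all its gates from $Y$ have out-degree one. A formula has exactly one special gate. Any other component with $r$ special gates contributes at least $\max\{1,r-1\}$ to $\varphi$. So all but at most $2\varphi$ special gates belong to formulas.

To every representative gate, assign a relation that expresses it through earlier representatives:

- for a regular gate, take its triangle;
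- for the special gate of a formula with $j$ gates from $Y$, express it through the at most $j+2$ leaves of the formula;
- for any other special gate, express it through the inputs of $C$.

These $|C|-|X|$ relations are independent, so they form a basis of the space of relations avoiding $X$.

Let $\tau$ be the number of triangles meeting $X$. Modulo the triangles avoiding $X$, this space has dimension $d=\tau-|X|$. Thus there are at least $d-2\varphi$ formulas.

Let $x_i$ be the number of nodes $v\in X$ that are the only node of $X$ in exactly $i$ triangles. A formula with $j=1$ gives a relation of size at most four. By Lemma 5, such a relation is zero in the quotient unless it comes from two triangles whose common node is their only node in $X$. These relations span at most $q=x_2+2x_3$ dimensions. Hence at least $d-2\varphi-q$ formulas have $j\ge2$, and
$$|Y|\ge2d-q-4\varphi.\tag{4}$$

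The subgraph on $X$ and its triangles has $3|X|$ edges, at most $4|X|$ vertices, and at least $x_3$ components. By (E2),
$$d\ge(1-4\varepsilon)|X|+x_3.$$
Splitting each triangle equally among its nodes in $X$ gives
$$d\ge\tfrac43x_2+2x_3.$$
Adding these inequalities with weights $5/4$ and $3/4$, we get $2d-q\ge1.2|X|$.

Together with (2), (3), and (4), this yields
$$9|Y|\ge9.2|X|-O(\varepsilon)(|X|+|Y|).$$
For small $\varepsilon$, the lemma follows. ∎

### 2.3 Walks

A replacement adds at most $w$ nodes to $X$. The next lemma handles edits.

**Lemma 9.** *Let $t=|X|+|Y|$ and $t+w\ll T$. If a $w$-step from $D$ to $D'$ is an edit, then only $O(t+w)$ nodes of $C$ have no representative in $D'$.*

*Proof.* By Lemma 7, all but $O(t)$ triangles are realized in $D$. Call a triangle *intact* if it is realized by a gate that the edit neither deletes nor redefines. Call an output *intact* if it is assigned to its representative in $D$ and is not reassigned. All but $O(t+w)$ triangles and outputs are intact.

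Consider the sets of nodes that contain no input, no intact output, and an even number of nodes of every intact triangle. They form a linear space. By (E3), each has size $O(t+w)$. A node that occurs in one of these sets occurs in half of them, so their union also has size $O(t+w)$.

For any input $x$, take the nodes whose representatives in $D$ survive the edit but change their value on $x$. This set belongs to the space. So every surviving representative outside the union keeps its function. ∎

**Theorem 10.** *A $T$-expanding circuit is a $w$-trap for every $w\ll T$.*

*Proof.* We show by induction that every circuit on a $w$-walk satisfies $|X|\le100w$ and $|X|\le|Y|\le101w$. Initially $X=Y=\emptyset$.

After one more step, $|X|=O(w)$, by the definition of a replacement or by Lemma 9. By (1) and the size limit, $|Y|\le|X|+w$. Lemma 8 therefore applies and gives
$$1.01|X|\le|Y|\le|X|+w.$$
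This restores the invariant. By (1), the size never falls below $|C|$. ∎

## 3 New Circuits

In this section, constants may depend on $\varepsilon$ and $\delta$, and $n$ is large. We write $H_2$ for binary entropy. There are at most $2\cdot2^{H_2(\eta)n}$ vectors that are $\eta$-extreme.

### 3.1 Layers and Trajectories

Let $m=n-1$. A *cut* is a list of $n$ nodes $(z_0,\dots,z_m)$, and $z_0$ is its *head*. The inputs form the first cut. For a permutation $\pi$ of $\{1,\dots,m\}$, the *layer* $\pi$ computes
$$u_0=z_0,\qquad u_i=u_{i-1}+z_{\pi(i)}\quad(1\le i\le m).$$
It has $m$ gates and produces the cut $(u_m,u_0,\dots,u_{m-1})$. Its matrix is $AP_\pi$, where $P_\pi$ is a permutation matrix and $A$ is fixed and invertible.

A *layered circuit* is a sequence of layers followed by one more permutation of the non-head positions, which orders the outputs. Every layered circuit satisfies (E1).

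In $\Gamma$, the triangle of $u_i$ has two *chain edges*, to $u_{i-1}$ and $u_i$, and a *side edge*, to $z_{\pi(i)}$. We assign these edges to the layer of $u_i$.

Let $\hat A$ be $A$ or its inverse transpose $A^{-\top}$. A *trajectory* starts with a vector in $\mathbb F_2^n$, applies $P_\pi$ and $\hat A$ layer by layer, and ends with the last permutation. Immediately before or after any permutation, some coordinates may be flipped. Each flip is a *fault*. A trajectory is *closed* if it starts and ends at zero.

If the circuit computes $M$, then a trajectory without faults applies $M$ or $M^{-\top}$, respectively. We denote this matrix by $\hat M$.

**Lemma 11.** *Every set $K$ of nodes, or of triangles, gives a closed trajectory with $|\partial K|$ faults. If all its vectors have weight at most $k$, then each layer has at most $6k$ edges incident to $K$.*

*Proof.* For a set of nodes, take its indicator vector on each cut. It evolves by $AP_\pi$, with a fault after the permutation for each triangle in $\partial K$. The inputs and outputs in $K$ give faults before the first and the last permutation. The nodes incident to a layer lie in its two cuts, which gives the bound $6k$.

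For a set of triangles, take on each cut the nodes that lie in an odd number of triangles of $K$ from later layers. Their sum equals the sum of the nodes of $\partial K$ created in later layers. So this vector evolves by $(AP_\pi)^{-\top}=A^{-\top}P_\pi$, with one fault for each node of $\partial K$, and it ends at zero. Its non-head ones correspond bijectively to the triangles of $K$ in the next layer. ∎

### 3.2 A Good Period

Put $g=\lceil10/\varepsilon\rceil$ and $h=10g$. A *period* consists of $h$ layers $\rho,\pi_2,\dots,\pi_h$. Its *ring* is its incidence graph with the last cut identified with the first. The chain edges of a ring form a Hamiltonian cycle of length $2hm$.

Call a ring *good* if it has no cycle of length at most $g$, and any $v\le\gamma n$ vertices span at most $(1+1/g)v$ edges.

**Lemma 12.** *For a small constant $\gamma>0$, independent uniform permutations give a good ring with probability $\Omega(1)$.*

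*Proof.* A possible short cycle with $q$ side edges appears with probability $O(m^{-q})$. There are $O(m^{q-1})$ such cycles with a side edge at a given vertex. So the probabilities of all these events sum to $O(1)$. The sum over the events whose side edges share a vertex with those of a given event is $O(1/m)$.

We use the lopsided local lemma for independent random permutations [6, 8]. It implies that, when the latter sums are at most $1/4$, no event $E$ occurs with probability at least $\prod_E(1-2\Pr[E])$. This product is $\Omega(1)$.

Next, $v$ vertices that form $i$ intervals of the Hamiltonian cycle span $v-i$ chain edges. To violate the second condition, they must span $q=i+\lfloor v/g\rfloor+1$ side edges, where necessarily $q\le v$. The expected number of such sets is at most
$$\binom{2hm}{i}2^v\binom{v^2}{q}\left(\frac2m\right)^q\le2^{O(v)}\left(\frac vm\right)^{\lfloor v/g\rfloor+1}.$$
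For small $\gamma$, the sum over $i\le v\le\gamma n$ is $o(1)$. ∎

Put $\lambda=\gamma/(36h)$. The first permutation of each period, and the last permutation of the circuit, are called *junctions*.

**Lemma 13.** *There are a constant $0<\eta\le\min\{\lambda,\delta/2\}$ and permutations $\pi_2,\dots,\pi_h$ such that:*

1. *the set $\mathcal G$ of those $\rho$ that make the ring good has density $\Omega(1)$;*
2. *if a trajectory is $\eta$-extreme at two consecutive junctions and has at most $\eta n$ faults between them, then it is $\lambda$-extreme at every permutation between them.*

*Proof.* For random $\pi_2,\dots,\pi_h$, the first property has probability $\Omega(1)$ by Lemma 12.

For the second, there are $2^{O(H_2(\eta)n)}$ choices of $\hat A$, the two end vectors, and the faults. Fix one choice, and fix all permutations except $\pi_j$. Since all maps are invertible, this determines the vectors entering and leaving $\pi_j$. If they are not $\lambda$-extreme, then $\pi_j$ maps one to the other with probability at most $2^{1-\lambda n}$, because $\binom mk\ge2^{\min\{k,m-k\}}$. For small $\eta$, the union bound is $o(1)$. ∎

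Fix these permutations. A *swap* exchanges the nodes at the ends of two side edges of the same layer. We require this layer to have number $5g-1$, $5g$, or $5g+1$, and the two edges to be at distance more than $g$ in the ring. The last condition does not depend on $\rho$, since these layers are far from the first.

Our **random circuit** has $L=\lceil s/(hm)\rceil$ periods, so its size is between $s$ and $2s$. Every junction is uniform in $\mathcal G$. Every period is modified by a uniform choice among all swaps and "no swap". All choices are independent.

**Lemma 14.** *For every outcome, every subgraph of $\Gamma$ with $v$ vertices and at most $\gamma n/h$ edges in each layer has cycle rank at most $\varepsilon v$.*

*Proof.* A swap joins distant places, so it creates no cycle of length at most $g$. It introduces two new edges. Consider a connected subgraph of a good ring with at most one swap, on $v'\le\gamma n$ vertices. Either it is a tree, or $v'>g$ and its cycle rank is at most $v'/g+3\le4v'/g$.

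From the given subgraph, delete the edges of two consecutive layers out of every $h/2$. For the best offset, at most $6v/h\le v/g$ edges are deleted.

A node is incident to at most three consecutive layers. So each remaining component lies within $h/2$ consecutive layers. It has at most $\gamma n$ vertices and embeds in a good ring with at most one swap. The original cycle rank is therefore at most $5v/g\le\varepsilon v$. ∎

### 3.3 Reaching Every Matrix

**Lemma 15.** *The matrix of $n^9$ consecutive periods takes every value in $\mathrm{GL}_n(\mathbb F_2)$ with probability between $1/2$ and $3/2$ times the uniform probability.*

*Proof.* Express all swaps as linear maps on the cut $z$ between layers $5g-1$ and $5g$. The matrix of a period is then $B'\sigma BP_\rho$, where $B$ and $B'$ are fixed. Here $\sigma$ is uniform in a multiset $\Sigma$ consisting of the identity and $O(n^2)$ involutions.

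We show that every invertible matrix is a product of $O(n^2)$ elements of $\Sigma$. In each of the three layers, any transposition is a product of three swaps: $(i\,j)=(i\,k)(j\,k)(i\,k)$, with $k$ far from both $i$ and $j$. These transpositions act on $z$ as follows.

- Those in layer $5g$ are the transpositions of non-head coordinates.
- Exchanging the side inputs $i$ and $i+1$ of layer $5g-1$ replaces its $u_i$ by $u_{i-1}+u_i+u_{i+1}$. This adds two coordinates to a non-head coordinate. For $i=m-1$, one of the two is the head.
- A transposition in layer $5g+1$ can exchange the values $u_i$ and $u_{i+1}$ of layer $5g$, for $0\le i\le m-2$. This adds a non-head coordinate of $z$ to two others. For $i=0$, one of the two is the head.

Write $E_{ij}$ for the matrix units. After conjugating by transpositions, we obtain the following matrices as products of $O(1)$ swaps:
$$I+E_{ij}+E_{ik}\quad(i\ne0),\qquad I+E_{jp}+E_{lp}\quad(p\ne0).$$
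In each of them, the three indices are distinct.

For five distinct nonzero indices $i,j,k,l,p$, the commutator of these two matrices is $I+E_{ip}$. Multiplying the displayed matrices by such elementary ones also gives $I+E_{i0}$ and $I+E_{0p}$. Gaussian elimination now gives the bound $O(n^2)$.

Consider a finite group with a symmetric generating multiset $\Sigma$ that contains the identity, and let $d$ be the diameter. All nontrivial eigenvalues of the associated random walk lie between $-1+2/|\Sigma|$ and $1-1/(|\Sigma|d^2)$ [3].

So each period multiplies the $\ell_2$ distance to the uniform distribution by at most $1-\Omega(n^{-6})$. The factors $B$, $B'$, and $P_\rho$ do not increase this distance. After $n^9$ periods it is $2^{-\Omega(n^3)}$, while the group has fewer than $2^{n^2}$ elements. ∎

### 3.4 Traps for Spread Matrices

*Proof of Theorem 2.* Let $T=\lfloor c_1n/\log s\rfloor$, where $c_1$ is small compared with $\eta$, and let $c$ be small compared with $c_1$. Then $T\ge1/\varepsilon$ and $cn/\log s\ll T$.

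Condition the random circuit on computing $M$. By Lemma 15, this event has positive probability. By Theorem 10, it suffices to show that some outcome is $T$-expanding. Property (E1) always holds, and (E2) follows from Lemma 14. We prove (E3) in three steps.

*Step 1: with positive probability, every closed trajectory with at most $T$ faults is $\eta$-extreme at all junctions.*

Fix $\hat A$ and the faults. There are at most $2(5s+1)^T\le2^{3c_1n}$ choices. Since $L\ge n^{11}/h$ and $T\le n$, some run of $n^9$ consecutive periods has no faults. Call it the *gap*. By Lemma 15, conditioning on $M$ increases the probability of any event determined outside the gap by a factor of at most three.

Consider the *auxiliary* trajectory that has the same faults and is zero throughout the gap. It depends only on the choices outside the gap. Let $a$ and $b$ be its first and last vectors. If these faults admit a closed trajectory, then the difference of the two trajectories has no faults, so
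$$b=\hat Ma.\tag{5}$$

Fix a junction outside the gap. We bound the unconditioned probability that (5) holds and the auxiliary trajectory is not $\eta$-extreme at this junction. Fix all other choices outside the gap. The vector on the side of the junction facing the gap is then determined. If (5) is to hold, the vector on the other side is determined too. Since $\mathcal G$ has constant density, the probability is $O(2^{-\eta n})$.

There are at most $s\le2^{cn}$ junctions. By the union bound, there is an outcome computing $M$ in which none of these events occurs. Fix this outcome.

Take a closed trajectory with at most $T$ faults. Its auxiliary trajectory is $\eta$-extreme at every junction, including the first and the last. Hence $a$ and $b$ are $\delta$-extreme. Since $M$ is $\delta$-spread, (5) forces $a=0$. So the two trajectories coincide, which completes this step.

*Step 2: all vectors of such a trajectory have weight at most $6\lambda n$.*

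A swap can be simulated by at most two additional faults. By Lemma 13, the trajectory is therefore $\lambda$-extreme at every permutation.

The matrices $A^{-1}$ and $A^{-\top}$ take differences of consecutive coordinates, up to a reordering. They map a vector within distance $k$ of the all-zero or the all-one vector to a vector of weight at most $2k+1$.

If $\hat A=A$, apply this backward from the next permutation. If $\hat A=A^{-\top}$, apply it forward from the previous permutation. In both cases the weight is at most $2\lambda n+3T+1\le6\lambda n$. At the one remaining end, the weight is at most $T$ because the trajectory is closed.

*Step 3: property (E3).*

Let $|\partial K|\le T$, and consider the subgraph formed by the edges incident to $K$. By Lemma 11 and Step 2, it has at most $36\lambda n=\gamma n/h$ edges in each layer. It has at most $4|K|$ vertices, so by Lemma 14 its cycle rank is at most $4\varepsilon|K|$.

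Apart from the elements of $\partial K$, the vertices of $K$ have degree three in this subgraph, and their neighbors have degree at least two. So the number of edges minus the number of vertices is at least $|K|/2-|\partial K|$. Thus
$$|K|/2-|\partial K|\le4\varepsilon|K|,$$
which gives $|K|\le3|\partial K|$. ∎

*Proof of Proposition 3.* In the first two cases, for every fixed $v\ne0$, each of $Mv$ and $M^\top v$ is a uniform nonzero vector. Since $2H_2(0.01)<1$, a union bound applies.

For the third case, let $n=2k$. Druk and Ishai [5] give a distribution on $k\times k$ matrices $F$, each of circuit size $O(k)$, such that $Fv$ is uniform for every $v\ne0$. Then $u^\top Fv$ is unbiased for all nonzero $u$ and $v$, so $F^\top u$ is uniform too.

Take independent $F_1,F_2$ from this distribution, and define
$$M(a,b)=(a',\,b+F_2a'),\qquad a'=a+F_1b.$$
This map is invertible and has size $O(n)$. For $(a,b)\ne0$, we have $a'\ne0$ except with probability at most $2^{-k}$. When $a'\ne0$, the second half of the image is uniform.

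So the image is $0.01$-extreme with probability $O(2^{(H_2(0.02)-1)k})$. The same holds for $M^\top$, which has the same form. Since $2H_2(0.01)+H_2(0.02)<1$, a union bound completes the proof. ∎

## 4 Further Directions

Our argument uses many outputs, because it needs every non-output gate to feed two others. It remains open whether comparable traps exist for single-output functions, in particular for the symmetric functions studied in [11].

It would also be interesting to close the logarithmic gap between Theorem 2 and Proposition 1. Finally, explicit traps would give benchmarks on which local improvement provably fails, although a much smaller circuit is known.
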